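# Universal Forecasting of Individual Strings under Arbitrary Measures

Claude

*Autonomous unpublished manuscript*

A forecasting system reads a binary string and estimates, at each step, the probability that the next bit is 1. Its error is the sum of the Kullback–Leibler distances between the true probabilities and the forecasts. Vovk (1992) gave an algorithm whose error on an individual random string is close to that of any simple rival, provided that the true probabilities are separated from 0 and 1 by a known $\varepsilon$. His remainder grows with $1/\varepsilon$ and with the rival's error. We construct an algorithm that needs no assumption about the true measure. Let the rival have a description of length $\alpha$, and allow time polynomial in $2^\alpha$, the length of the string, and the rival's running time. With probability at least $1-\delta$, our error exceeds the rival's by at most $(1+o(1))\,T(\alpha+\log T)$, where $T=1+\ln(1/\delta)$. The $o(1)$ vanishes as $\alpha+T\to\infty$, uniformly in the measure and the length of the string. On long strings, no algorithm that is not told $\delta$ has a smaller leading term. A corresponding bound holds for every string in terms of its deficiency of randomness. When $\varepsilon$ is known, we also remove the rival's error from Vovk's remainder and make the dependence on $1/\varepsilon$ logarithmic.

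## 1. Notation and Conventions

The framework is that of (Vovk, 1992). We put $\mathbb B=\{0,1\}$ and $\mathbb D=\{2^{-2},2^{-3},\dots\}$. The prefix $x_0\dots x_{t-1}$ of a string $x$ is $x^t$, the string of $t$ zeros is $0^t$, and $l(p)$ is the length of $p$. We write $\log$ and $\ln$ for binary and natural logarithms, $\vee$ and $\wedge$ for maximum and minimum, and $s^+$ for $s\vee0$. The letters $n,\Gamma,\alpha,\gamma$ denote positive integers. Constants, including those implied by $O(\cdot)$, depend only on the universal machines fixed below.

An *$n$-measure* is a probability distribution $P$ on $\mathbb B^n$. The probability that the bit $j$ follows the prefix $y$ is $P(j\mid y)$; it is $1/2$ by convention if $y$ has probability 0. Expectation over $x_t$ given $x^t$ is denoted by $\mathbb E_t$. An *$(n,\varepsilon)$-measure* is an $n$-measure with all $P(1\mid y)$ in $[\varepsilon,1-\varepsilon]$. Whenever $\varepsilon$ is present, every algorithm has access to it.

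An *$n$-forecasting system* $\mu$ assigns a rational number $\mu(y)\in[0,1]$ to each string $y$ shorter than $n$. We put $\mu(1\mid y)=\mu(y)$, $\mu(0\mid y)=1-\mu(y)$, and $\mu'(x)=\prod_{t<n}\mu(x_t\mid x^t)$. The *error* of $\mu$ on $x\in\mathbb B^n$ is

$$q_\mu=q_\mu(x,P)=\sum_{t<n}\rho\bigl(P(1\mid x^t),\mu(x^t)\bigr),\qquad \rho(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$

We fix the optimal interpreter $\mathfrak U$ of (Vovk, 1992, Lemma 2). It simulates any other interpreter at the cost of a constant number of bits and a polynomial delay. A system $\mu$ is *$(\alpha,\gamma)$-simple* if, for some $p$ with $l(p)\le\alpha$, the computation $\mathfrak U(n,p,y)$ returns $\mu(y)$ within time $\gamma$ for all $y$.

Self-delimiting complexity is denoted by $H$. A measure $P$ in a condition is an oracle that supplies $n$, approximates each $P(x)$, and tells whether $P(x)=0$. The *deficiency of randomness* of $x$ is $d_P(x)=-\log P(x)-H(x\mid P)$. We need two standard facts (cf. Vovk, 1992, (14) and the proof of Lemma 5).

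(H1) A set of $P$-probability at least $\delta>0$ contains a string $x$ with $d_P(x)\le\log(1/\delta)$.

(H2) If a fixed algorithm computes an $n$-measure $Q$ from $P$ and a finite object $\xi$, then $H(x\mid P)\le-\log Q(x)+H(\xi\mid P)+O(1)$.

Given a time bound $\Gamma$ and a rival $\mu$, we abbreviate

$$A=2\vee\bigl(d_P(x)+H(\mu\mid P)+H(\Gamma\mid n)\bigr).$$

Given $\delta\in(0,1)$, we put $T=1+\ln(1/\delta)$.

## 2. Probabilistic Forecasting I

A string $x$ is drawn from an unknown $n$-measure $P$. We want a system $\pi$, computable within time $\Gamma$, whose error exceeds that of each simple rival $\mu$ by as little as possible. The rival need not coincide with $P$.

For the mean error, a mixture of the simple systems keeps the excess below $\alpha+O(\log 2\alpha)$ (Vovk, 1992, Theorem 1). For individual strings that paper has two results. Its Theorem 8 allows any $P$, but measures $\pi$ by the Hellinger distance and $\mu$ by the larger $\chi^2$ distance. Its Theorem 11 uses $\rho$ on both sides, but only for $(n,\varepsilon)$-measures. Writing $q=q_\mu$ and truncating the iterated logarithm below at 1, it gives, for each $\eta>0$,

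$$q_\pi\le q+\alpha+c_\eta\,\varepsilon^{-\eta}\Bigl(\sqrt{(q+\alpha)\log\log(q+\alpha)}+\sqrt{(q+\alpha)A}+A\Bigr).\tag{1}$$

Later work has dealt with the two drawbacks of (1) separately. Lattimore, Hutter, and Sunehag (2013) dispense with $\varepsilon$ when $P=\mu$. They bound the error of the mixture by $O(T(\alpha+T))$ with probability $1-\delta$, and show that the mixture cannot avoid the term $T^2$. When $P\ne\mu$, mixtures can have large deviations (Audibert, 2007), and second-order corrections are used instead (Wintenberger, 2017). The martingale argument of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023) bounds the excess by about $2\alpha+8\log(1/\varepsilon)\ln(1/\delta)$ when all forecasts lie in $[\varepsilon,1-\varepsilon]$. Without that condition they smooth the forecasts, which puts a multiple of $\log n$ in place of $\log(1/\varepsilon)$.

There is also the related problem of estimating a distribution from an independent, identically distributed sample. If the distribution is one of $N$ known ones, the optimal risk is of order $\ln N\ln(1/\delta)/n$ (Compton *et al.*, 2026). The extensions in that paper to other true distributions contain additional logarithmic factors. The lower bounds are due to Mourtada (2025) and van der Hoeven, Olkhovskaia, and van Erven (2025). Mourtada also shows that estimators which are not told $\delta$ pay a factor $\ln\ln(1/\delta)$. These results are sharp to within constant factors.

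Our main theorem removes both drawbacks of (1), and its leading term is exact.

**Theorem 1.** *There are an algorithm $\mathfrak P$, a constant $c$, and a polynomial $f$ with the following properties. For $\Gamma\ge c$, the values $\pi(y)=\mathfrak P(n,\Gamma,y)$ are computed within time $\Gamma$ and form an $n$-forecasting system. Let $f(n2^\alpha\gamma)\le\Gamma$, let $\mu$ be an $(\alpha,\gamma)$-simple $n$-forecasting system, and let $P$ be any $n$-measure.*

*(a) For every $\delta\in(0,1)$, with $P$-probability at least $1-\delta$,*

$$q_\pi\le q_\mu+TL+c\bigl(T+\sqrt{TL}\bigr)\log(2L),\qquad L=\alpha+\log T.\tag{2}$$

*(b) For every $x\in\mathbb B^n$,*

$$q_\pi\le q_\mu+(A\ln2+c\log A)(L'+c\log L'),\qquad L'=\alpha+\log A.\tag{3}$$

*(c) For every $x\in\mathbb B^n$, $\ \pi'(x)\ge\mu'(x)\,2^{-\alpha-1.01\log\alpha-c}$.*

Thus the excess error on a string is $O(A(\alpha+\log A))$, however long the string is and however badly the rival performs. The remainder in (2) equals $\bigl(1+O(L^{-1/2}\log 2L)\bigr)TL$.

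*Note 1.* Apart from computability, (c) is the only property of the mixture used in the proofs of Theorems 1 and 8 of (Vovk, 1992). Both theorems therefore hold for our algorithm as well.

The next theorem shows that the term $TL$ cannot be reduced, even with unlimited computing time.

**Theorem 2.** *There are a constant $c$ and a polynomial $f$ with the following property. Let $\delta\in(0,1)$, $b\ge1$, and $n\ge(2^{\alpha+2}T)^2$. Let $\pi$ be any $n$-forecasting system with $\pi'(0^n)\ge2^{-b}$. Then there are an $(\alpha+c,f(n))$-simple system $\mu$ and an $n$-measure $P$ such that $H(\mu\mid P)\le c$ and, with $P$-probability at least $\delta$,*

$$q_\pi\ge q_\mu+T(\alpha+\log T-\log b-6).\tag{4}$$

*In particular, (4) holds for some $x$ with $d_P(x)\le\log(1/\delta)$.*

To interpret $b$, take the measure concentrated on $0^n$ and the rival that always forecasts 0. The excess error is then $-\log\pi'(0^n)$ with certainty. This has three consequences.

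First, suppose an algorithm is not told $\delta$ and satisfies a bound like (2) whose remainder depends only on $\alpha$ and $\delta$. Then $b$ is a constant, so for $\alpha>c$ the remainder is at least $T(L-O(1))$.

Second, suppose the algorithm is told both $\delta$ and $\alpha$. Either its excess on $0^n$ is more than $T\alpha$, or (4) applies with $b=T\alpha$ and gives an excess of $T(\alpha-\log\alpha-6)$. So for each fixed $\delta$, the best bound valid for all $n$ is asymptotically $(1+\ln(1/\delta))\,\alpha$ as $\alpha\to\infty$.

Third, take $\Gamma$ to be a fixed large polynomial in $n$. Then $A\le\log(1/\delta)+O(1)$ for the string of Theorem 2, so the coefficient $\ln2$ in (3) is best possible.

It remains to consider the term $H(\mu\mid P)$ in $A$, which pays for choosing the rival after seeing the string. It is always $O(\alpha)$. Hence on strings with $d_P(x)+H(\Gamma\mid n)=O(\alpha)$, inequality (3) bounds the excess over all $(\alpha,\gamma)$-simple rivals at once by $O(\alpha^2)$. The square is unavoidable.

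**Theorem 3.** *There are a constant $c$ and a polynomial $f$ with the following property. If $\alpha\ge6$, $n\ge\alpha2^\alpha$, and $\pi$ is any $n$-forecasting system, then there are an $(\alpha+c,f(n))$-simple system $\mu$, an $n$-measure $P$, and a string $x$ with $d_P(x)\le1$ such that*

$$q_\pi\ge q_\mu+\alpha^2/4-c\alpha.$$

## 3. Probabilistic Forecasting II

We now return to the setting of (1), where $\varepsilon\in\mathbb D$ is known. Put $\ell=\log(1/\varepsilon)$.

**Theorem 4.** *There are an algorithm $\mathfrak P$, a constant $c$, and a polynomial $f$ with the following properties. For $\Gamma\ge c$, the values $\pi(y)=\mathfrak P(n,\varepsilon,\Gamma,y)$ are computed within time $\Gamma$ and form an $n$-forecasting system. Let $f(n2^\alpha\gamma\ell)\le\Gamma$, let $\mu$ be an $(\alpha,\gamma)$-simple $n$-forecasting system, and let $P$ be an $(n,\varepsilon)$-measure. For every $\delta\in(0,1)$, with $P$-probability at least $1-\delta$,*

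$$q_\pi\le q_\mu+\Bigl(\sqrt{\alpha+c\log(\alpha+Y)}+\sqrt Y\Bigr)^2,\qquad Y=T\log(e/\varepsilon).\tag{5}$$

*Inequality (5) also holds for every $x\in\mathbb B^n$ if $T$ is replaced by $A\ln2+2\ln A+c$.*

In particular, every string satisfies

$$q_\pi\le q_\mu+\alpha+O\bigl(\sqrt{\alpha A\ell}+A\ell\bigr).$$

This implies (1). The factor $\ell$ in the time bound costs nothing, since Vovk assumes that $\ell$ is polynomial in $n$.

*Note 2.* The algorithm of Theorem 1 satisfies (5) for every $n$-measure, with $1/(256n^2)$ in place of $\varepsilon$ (see Section 6). So it is never necessary to choose between (2) and a bound of the smoothing type.

The coefficient 1 of $Y$ in (5) is sharp as $\varepsilon$ and $\delta$ tend to 0.

**Theorem 5.** *There are a constant $c$ and a polynomial $f$ with the following property. If $\varepsilon\in\mathbb D$, $0<\delta\le1/2$, $n\ge T/\varepsilon$, and $\pi$ is any $n$-forecasting system, then there are an $(\ell+c,f(n))$-simple system $\mu$ and an $(n,\varepsilon)$-measure $P$ such that, with $P$-probability at least $\delta$,*

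$$q_\pi\ge q_\mu+T(\ell-c\log\ell).$$

We make no optimality claim for the lower-order terms of (2) and (3), the cross term of (5), or the term $H(\Gamma\mid n)$.

## 4. The Universal Algorithm

For systems $\mu$ and $\pi$, where $\pi$ takes values in $(0,1)$, put

$$r_t=\ln\frac{\mu(x_t\mid x^t)}{\pi(x_t\mid x^t)},\qquad R=\sum_{t<n}\mathbb E_tr_t=(q_\pi-q_\mu)\ln2,\qquad \phi_\lambda(r)=\ln(1-\lambda+\lambda e^r).$$

The value $-\infty$ is allowed for $r_t$ and $R$.

A mixture controls $\sum r_t$, whereas we must control $R$. The two differ most when a large value of $r_t$ is probable but fails to occur. We limit the size of $r_t$ by restarting a weight whenever it has fallen by a constant factor. The ceiling on $r_t$ then grows logarithmically in the number of restarts, while the rival's deficit grows linearly.

The multiplicative update below is that of Prod (Cesa-Bianchi, Mansour, and Stoltz, 2007), in the form called Soft-Bayes by Orseau, Lattimore, and Legg (2017). Running many rates at once follows Koolen and van Erven (2015). Keeping weights away from zero is familiar from (Herbster and Warmuth, 1998); here the restarts are triggered by losses rather than by time.

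The algorithm has a parameter $\varepsilon\in\mathbb D\cup\{0\}$, which is 0 in Theorem 1. Let $G=\lfloor\Gamma^{1/c_0}\rfloor$, where $c_0$ is a large constant. If $n>G$ or $0<\varepsilon<2^{-G}$, the output is $1/2$. Otherwise the algorithm reads the given prefix bit by bit as follows.

(i) *Experts.* Each string $p$ with $l(p)\le\log G$ defines an expert. Its forecast is $\mathfrak U(n,p,y)$ if this computation returns a rational number in $[0,1]$ within $G$ steps, and $1/2$ otherwise. The forecast is then moved to the nearest point of $[\varepsilon,1-\varepsilon]$. The weight of this expert is
$$w=2^{-l(p)}\big/\bigl(202\lceil(l(p)+1)^{1.01}\rceil\bigr).$$
One more expert always forecasts $1/2$ and has weight $1/2$. The weights sum to at most 1.

(ii) *Accounts.* An account is a triple $(\nu,i,m)$, where $\nu$ is an expert, $2\le2^i\le G$, and $1\le m\le2^i$. If $\nu$ has weight $w$, the account has *rate* and *weight*
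$$\lambda=m2^{-i},\qquad \omega=\frac{w}{i(i+1)\,m(m+1)}.$$
It stores a *counter* $J$ and a *level* $u$, both initially 1. Its *balance* is $\beta=\omega u/(J(J+1))$.

(iii) *Forecast.* Summing over all accounts, put
$$\pi(x^t)=\sum\lambda\beta\,\nu(x^t)\Big/\sum\lambda\beta.$$
The constant expert ensures that $0<\pi(x^t)<1$.

(iv) *Update.* After reading $x_t$, each account computes
$$v=u\Bigl(1-\lambda+\lambda\,\frac{\nu(x_t\mid x^t)}{\pi(x_t\mid x^t)}\Bigr).$$
If $v\ge1/4$, it sets $u=\lfloor8nv\rfloor/(8n)$. Otherwise it *restarts*: it sets $u=1$ and increases $J$ by 1.

**Lemma 1.** *For suitable $c_0$ and all large $\Gamma$, the algorithm runs within time $\Gamma$. Consider an account of an expert $\mu$, with rate $\lambda$ and weight $\omega$. Let $J_t$ be its counter after $t$ bits, and let $F_t=\sum_{s<t}\phi_\lambda(r_s)$. For all $x$,*

$$F_t\le\ln(1/\omega)+5-J_t/2\quad(t\le n),\qquad r_t\le\ln\frac{8J_t^2}{\lambda\omega}\quad(t<n).$$

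*If $\lambda=1/2$, then also $F_t\ge-J_t\ln8$.*

*Proof.* By (iii), replacing every $u$ by $v$ leaves the sum of the balances unchanged. Rounding can only decrease this sum. A restart discards a balance and introduces $\omega/(J(J+1))$ for the new value of $J$. Since $\sum_J1/(J(J+1))=1$ and $\sum\omega\le1$, the sum of the balances never exceeds 1. Consequently

$$1/4\le u\le J(J+1)/\omega,\qquad \pi(j\mid x^t)\ge\lambda\beta\,\mu(j\mid x^t)\ge\frac{\lambda\omega}{8J_t^2}\,\mu(j\mid x^t).$$

This proves the bound on $r_t$.

The restarts divide the steps into runs. Each rounding multiplies the level by at least $1-1/(2n)$, so all the roundings in a run lose at most a factor of 2. Hence the product of the factors $e^{\phi_\lambda(r_s)}$ over the current run lies between $u$ and $2u$. Over a completed run it lies between $v$ and $2v$, where $v<1/4$ is the value that caused the restart. With $J=J_t$ we obtain

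$$e^{F_t}\le2^{-(J-1)}\cdot2J(J+1)/\omega\le e^{5-J/2}/\omega.$$

If $\lambda=1/2$, then always $v\ge1/8$, so each of the $J$ runs has product at least $1/8$.

There are $O(G^2)$ accounts. The levels are multiples of $1/(8n)$ bounded by a polynomial in $G$, and the experts' forecasts have $O(G)$ digits. The running time is therefore polynomial in $G$, and is at most $\Gamma$ if $c_0$ is large. ∎

## 5. Bounds on Deviations

**Lemma 2.** *Let $P$ be an $n$-measure, and let $\mu,\pi$ be any $n$-forecasting systems with $0<\pi<1$. Let $0<\lambda<1$, $\tau\ge0$, $z>0$, and $g_t=(r_t-\tau)^+$. With $P$-probability at least $1-e^{-z}$,*

$$R\le\frac1\lambda\sum_{t<n}\phi_\lambda(r_t)+\frac{(1+\tau)z}{1-\lambda}+\sum_{t<n}(\mathbb E_tg_t-g_t).$$

*Proof.* Put $\theta=(1-\lambda)/(1+\tau)$ and $\psi(r)=\phi_\lambda(r)/\lambda-(r-\tau)^+$. We claim that

$$e^{-\theta\psi(r)}\le1-\theta(r\wedge\tau).\tag{6}$$

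For $r\le\tau$, the function $\phi_\lambda(r)/\lambda+\theta^{-1}\ln(1-\theta r)$ vanishes at 0 and has derivative

$$\frac1{1-(1-\lambda)(1-e^{-r})}-\frac1{1-\theta r}.$$

This derivative has the sign of $1-e^{-r}-r/(1+\tau)$. It is nonpositive for $r\le0$, because $1-e^{-r}\le r$. It is nonnegative for $0\le r\le\tau$, because $1-e^{-r}\ge r/(1+r)$. So (6) holds for $r\le\tau$. For $r>\tau$ we have $\phi_\lambda'(r)\ge\lambda$, so $\psi(r)\ge\psi(\tau)$ and (6) holds again.

Let $s_t=r_t\wedge\tau$. By (6),

$$\mathbb E_t\exp\bigl(\theta(\mathbb E_ts_t-\psi(r_t))\bigr)\le e^{\theta\mathbb E_ts_t}(1-\theta\mathbb E_ts_t)\le1.$$

(If $\mathbb E_ts_t=-\infty$, the left-hand side is 0.) The product of these exponentials over $t$ thus has mean at most 1. By Markov's inequality, $\sum\mathbb E_ts_t\le\sum\psi(r_t)+z/\theta$ with probability at least $1-e^{-z}$. Add $\sum\mathbb E_tg_t$ to both sides. ∎

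The next inequality is of a classical type, going back to Dubins and Freedman (1965). We prove it because its exact constant is needed.

**Lemma 3.** *Let $g_t\ge0$ be a function of $x^{t+1}$ for each $t<n$, and suppose that $\sum_{t<n}g_t\le B$ for all $x$, where $B>0$. Then, for $D>0$,*

$$P\Bigl\{\sum_{t<n}(\mathbb E_tg_t-g_t)\ge DB\Bigr\}\le e^{-D}.$$

*Proof.* We may take $B=1$. Put $Z_t=1-\sum_{s<t}g_s\in[0,1]$ and $C_t=\sum_{s<t}\mathbb E_sg_s$. The event in question is $Z_n+C_n\ge1+D$. Define

$$h(s)=e^{s-D}\ \ (s\le D),\qquad h(s)=\frac1{1+D-s}\ \ (D\le s<1+D).$$

Let $V_t=Z_th(C_t)$ if $Z_t+C_t<1+D$, and $V_t=1$ otherwise. Then $0\le V_t\le1$ and $V_0=e^{-D}$. It suffices to show that $\mathbb E_tV_{t+1}\le V_t$.

This is clear if $Z_t+C_t\ge1+D$. Otherwise let $\Delta=\mathbb E_tg_t\le Z_t$, so that $C_{t+1}=C_t+\Delta<1+D$. We have $V_{t+1}\le Z_{t+1}h(C_{t+1})$, because $Z_{t+1}+C_{t+1}\ge1+D$ forces $C_{t+1}\ge D$ and then $Z_{t+1}h(C_{t+1})\ge1$. Hence

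$$\mathbb E_tV_{t+1}\le(Z_t-\Delta)\,h(C_t+\Delta).$$

The function $s\mapsto(Z_t-s)h(C_t+s)$ is nonincreasing on $[0,Z_t]$. Indeed, its derivative is $(Z_t-s-1)h\le0$ where $C_t+s<D$, and $(Z_t+C_t-1-D)h^2<0$ where $C_t+s>D$. Its value at $s=0$ is $V_t$. ∎

The last lemma is the usual passage from tail probabilities to deficiency of randomness, arranged so that approximate access to $P$ suffices.

**Lemma 4.** *Let $\pi$ be computed by the algorithm of Section 4. Suppose that, for every $\delta\in(0,1)$, the inequality $q_\pi\le q_\mu+\Phi(T)$ holds with $P$-probability at least $1-\delta$, where $\Phi\ge0$. Then, for an absolute constant $c$ and every $x$ with $P(x)>0$,*

$$q_\pi\le q_\mu+\Phi(A\ln2+2\ln A+c)+1.$$

*Proof.* We consider only strings of positive probability. The function $U=(q_\pi-q_\mu)^+$ can be computed to any accuracy from $P$, $\mu$, and $\Gamma$, since the oracle lets us decide whether $q_\mu=\infty$. The same is then true of

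$$S(x)=\sum_yP(y)\,\bigl(1\wedge(1+U(y)-U(x))^+\bigr).$$

This function satisfies

$$P\{U\ge U(x)\}\le S(x)\le P\{U>U(x)-1\}.\tag{7}$$

The first inequality implies $P\{S\le s\}\le s$ for all $s\in(0,1]$. The function $\chi(s)=s^{-1}(2-\ln s)^{-2}$ decreases on $(0,1]$ and has integral $1/2$. Therefore $\sum_xP(x)\chi(S(x))\le1/2$.

Apply (H2), with $\xi=(\mu,\Gamma)$, to the measure proportional to $P(x)\chi(S(x))$. It gives $\log\chi(S(x))\le A+O(1)$. For $\zeta=-\ln S(x)$ this reads

$$\zeta-2\ln(2+\zeta)\le A\ln2+O(1).$$

So $\zeta=O(A)$, and then $\zeta\le A\ln2+2\ln A+O(1)$.

Take $T=A\ln2+2\ln A+c$ with $c$ so large that $\delta=e^{1-T}<S(x)$. If $U(x)-1\ge\Phi(T)$, then (7) gives $P\{U>\Phi(T)\}>\delta$, contrary to the hypothesis. ∎

## 6. Proofs of Theorems 1, 4

By choosing $f$ large, we can make $G$ exceed any prescribed polynomial in $n2^\alpha\gamma$ (in $n2^\alpha\gamma\ell$ for Theorem 4). In Theorem 1 the rival is then one of the experts. In Theorem 4 its truncation to $[\varepsilon,1-\varepsilon]$ is an expert. Truncation does not increase the error under an $(n,\varepsilon)$-measure, so in both cases we may let $\mu$ denote that expert.

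Its weight $w$ satisfies $\ln(1/w)+7\le a$, where

$$a=\alpha\ln2+1.01\ln\alpha+c_1$$

and $c_1$ is a constant. By Lemma 1, each account $(\mu,i,m)$ gives

$$\sum_{s<t}\phi_\lambda(r_s)\le a+2\ln(im),\qquad\lambda=m2^{-i}.\tag{8}$$

From now on $J_t$ is the counter of the account $(\mu,1,1)$. For it, Lemma 1 gives

$$-J_t\ln8\le\sum_{s<t}\phi_{1/2}(r_s)\le a-J_t/2,\qquad r_t\le a-1+2\ln J_t.\tag{9}$$

Note that $J_t$ is determined by $x^t$, so the bound on $r_t$ holds for both values of $x_t$.

**Lemma 5.** *Let $\tau\ge0$, $z\ge1$, $y=(1+\tau)z$, and $a'=a+4\ln(64(a+y))$. Suppose that $G\ge64(a+y)$. With $P$-probability at least $1-e^{-z}$,*

$$R\le\bigl(\sqrt{a'}+\sqrt y\bigr)^2+1+\sum_{t<n}(\mathbb E_tg_t-g_t),\qquad g_t=(r_t-\tau)^+.$$

*Proof.* Choose $i$ with $32(a+y)<2^i\le64(a+y)$. For all $m\le2^i$, the right-hand side of (8) is at most $a'$. Put $\sigma=\sqrt{a'}+\sqrt y$ and $\lambda^*=\sqrt{a'}/\sigma$. Since $a+y\ge8$, we have $2\sigma^2\le4(a'+y)\le2^i$, and so $\lambda^*\ge1/\sigma\ge2^{1-i}$.

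Round $\lambda^*$ down to a multiple $\lambda$ of $2^{-i}$. Then $\lambda\ge\lambda^*/2$, and

$$\frac{a'}\lambda+\frac y{1-\lambda}\le\frac{a'}{\lambda^*}+\frac y{1-\lambda^*}+\frac{2a'2^{-i}}{(\lambda^*)^2}=\sigma^2+2\sigma^22^{-i}\le\sigma^2+1.$$

It remains to apply Lemma 2. ∎

*Proof of Theorem 1.* Part (c) is (8) with $i=1$, $m=2$, and $t=n$.

For part (a), put $\Lambda=a+\ln T$ and $z=T+\ln\Lambda$, so that $e^{-z}=\delta/(e\Lambda)$. If $T\ge n^2$, then (9) and $J_t\le n$ for $t<n$ give $R\le n(a+2\ln n)\le T\Lambda$ for all $x$, which suffices. We therefore assume $T<n^2$. Then all the rates used below are available to the algorithm, provided $f$ is large.

*Many restarts.* Let $K$ be the power of 2 with $CT\Lambda^2\le K<2CT\Lambda^2$, where $C$ is a large constant. Then

$$2a+2(a+2\ln J)(z+2\ln J)\le J\qquad\text{for all }J\ge K.\tag{10}$$

Indeed, the ratio of the left-hand side to $J$ decreases for $J\ge8$. At $J=K$ the left-hand side is $O(T\Lambda^2\ln^2C)$, which is less than $K$ if $C$ is large.

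For an integer $J>K$, apply Lemma 2 with $\lambda=1/2$, $\tau=a-1+2\ln J$, and $z+2\ln J$ in place of $z$. On the event $J_n=J$, all the $g_t$ and $\mathbb E_tg_t$ vanish by (9). On that event the lemma gives

$$R\le2a-J+2(a+2\ln J)(z+2\ln J)\le0,$$

except with probability $e^{-z}J^{-2}$. Summing over $J$, we obtain

$$P\{J_n>K,\ R>0\}\le e^{-z}.\tag{11}$$

*Large values of $r_t$.* Now put $\tau=1+\ln K$ and $\kappa=1/K$. We claim that

$$(1-2\kappa)(r-\tau)^+\le\phi_\kappa(r)-2\kappa\,\phi_{1/2}(r).\tag{12}$$

The right-hand side is nonnegative, because $\phi_\lambda(r)$ is concave in $\lambda$ and vanishes at $\lambda=0$. This settles the case $r\le\tau$. For $r>\tau$, use $\phi_\kappa(r)\ge r-\tau+1$, $\phi_{1/2}(r)\le r$, and $2\kappa\tau\le1$.

Let $g_t=(r_t-\tau)^+$. Let $g_t^*=g_t$ if $J_t\le K$, and $g_t^*=0$ otherwise. The steps $s$ with $J_s\le K$ form an initial segment $s<t$, and $J_t\le K+1$. Sum (12) over this segment. Use (8) for the account $(\mu,\log K,1)$, and the lower bound in (9). Since $2\kappa(K+1)\ln8\le5$, we get, for all $x$,

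$$\sum_{t<n}g_t^*\le B:=\frac{a+2\ln\log K+5}{1-2\kappa}=a+O(\ln\Lambda).$$

The last equality holds because $\log K=O(\Lambda)$ and $\kappa\le\Lambda^{-2}$.

Put $D=T-1+2/\Lambda$. By Lemma 3,

$$P\Bigl\{\sum_{t<n}(\mathbb E_tg_t^*-g_t^*)\ge DB\Bigr\}\le\delta e^{-2/\Lambda}\le\delta(1-1/\Lambda).\tag{13}$$

*Conclusion.* Apply Lemma 5 with the present $\tau$ and $z$, so that $y=(2+\ln K)z$. Its exceptional event and the events in (11) and (13) have total probability at most

$$2\delta/(e\Lambda)+\delta(1-1/\Lambda)\le\delta.$$

Outside these events, either $R\le0$ or $J_n\le K$. In the second case $g_t=g_t^*$ and $\mathbb E_tg_t=\mathbb E_tg_t^*$ for all $t$. So in both cases

$$R\le a'+y+2\sqrt{a'y}+1+DB.$$

Write $\Delta=(T+\sqrt{T\Lambda})\ln\Lambda$. Since $\ln K=\ln T+O(\ln\Lambda)$, we have

$$y=T\ln T+O(\Delta),\qquad a'=a+O(\ln(T\Lambda))=a+O(\Delta),\qquad DB=(T-1)a+O(\Delta).$$

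Moreover $a'=O(\Lambda)$, and $\Lambda\ln T\le T+\Lambda\ln\Lambda$. Therefore

$$a'y=O\bigl(\Lambda(\ln T+\ln\Lambda)\,T\ln\Lambda\bigr)=O(T^2\ln\Lambda+T\Lambda\ln^2\Lambda)=O(\Delta^2).$$

Altogether $R\le T\Lambda+O(\Delta)$. As $\Lambda=L\ln2+O(\log2L)$, dividing by $\ln2$ gives (2).

Part (b) is trivial if $P(x)=0$. Otherwise apply Lemma 4 to (2). With $T=A\ln2+2\ln A+O(1)$ we have $L\le L'+O(1)$. Considering the cases $T\le\sqrt L$ and $T>\sqrt L$ separately shows that

$$\sqrt{TL}\,\log(2L)=O\bigl(T\log(2L)+L\log(2T)\bigr).$$

The excess is therefore at most $AL'\ln2+O(A\log L'+L'\log A)$, which gives (3). ∎

*Proof of Theorem 4.* The forecast $\pi$ is an average of numbers in $[\varepsilon,1-\varepsilon]$, so always $r_t\le\tau:=\ln(1/\varepsilon)$. Put $z=T$. Then $y=(1+\tau)T=Y\ln2$.

If $T\ge n$, then $R\le n\tau\le y$ for all $x$. Otherwise $G\ge64(a+y)$ for suitable $f$, and Lemma 5 applies with all $g_t=0$. Since $a'=\alpha\ln2+O(\log(\alpha+Y))$, we obtain (5). The assertion about individual strings follows from Lemma 4. ∎

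To verify Note 2, apply the bound on $r_t$ in Lemma 1 to the account $(\nu,1,1)$ of the constant expert. It gives $\pi(j\mid x^t)\ge1/(256n^2)$. The preceding proof then works with $\tau=\ln(256n^2)$.

## 7. Proofs of Theorems 2, 3, 5

As in the lower bounds of Mourtada (2025), the bad event in these proofs is that a possible outcome fails to appear. In Theorems 2 and 5 we add a final step at which that outcome is certain or nearly so. This accounts for the summand 1 in $T$.

**Lemma 6.** *Let $N\ge1$, $M\ge3$, and $m\ge0$ be integers, and let $0\le\varepsilon<1/M$ be rational. Put $S=1+m/M$ and $W=2MS$, and let $n\ge N(W+2)$. For $0\le k<N$, let $\mu_k$ forecast $1/M$ at the steps $t\equiv k\pmod N$ and $\varepsilon$ at all other steps. Suppose that $\sum_{t<NW}\pi(0^t)\le\sigma$, where $\sigma>0$. Then there are $k$ and a product $n$-measure $P$ with the following properties.*

*The probability of 1 at each step is $\varepsilon$, $1/M$, or $1-\varepsilon$, and it equals the forecast of $\mu_k$ at all steps $t\ge NW$. With $P$-probability at least $(1-1/M)^m(1-\varepsilon)^{NW}$,*

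$$q_\pi\ge q_{\mu_k}+(S-\varepsilon)\log(NS/\sigma)-4S.$$

*Proof.* Each residue class contains $W$ steps below $NW$. Choose a class $k$ on which the sum of the $\pi(0^t)$ over these steps is at most $\sigma/N$. At least $W/2\ge m+1$ of them satisfy

$$\pi(0^t)\le\frac{2\sigma}{NW}=\frac\sigma{NMS}.$$

Let $t_1<\dots<t_{m+1}$ be such steps. Let $P$ give the bit 1 probability $1/M$ at $t_1,\dots,t_m$, probability $1-\varepsilon$ at $t_{m+1}$, and probability $\varepsilon$ at all other steps before $t_{m+1}$. After $t_{m+1}$, let $P$ follow $\mu_k$. The event that all bits before step $t_{m+1}$ are 0 has at least the stated probability.

On this event, a step $t_j$ with true probability $p$ contributes to $q_\pi-q_{\mu_k}$ the amount

$$p\log\frac{1/M}{\pi(0^{t_j})}+(1-p)\log\frac{1-1/M}{1-\pi(0^{t_j})}\ge p\log\frac{NS}\sigma+\log(1-1/M).$$

These probabilities $p$ sum to $S-\varepsilon$. Any other step of class $k$ before $t_{m+1}$ contributes at least $-\rho(\varepsilon,1/M)\ge\log(1-1/M)$. At all remaining steps $\mu_k$ is exact, so their contribution is nonnegative. Finally, $W\log(1-1/M)\ge-2W/M=-4S$. ∎

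*Proof of Theorem 2.* Use Lemma 6 with

$$\varepsilon=0,\qquad N=2^\alpha,\qquad M=\lfloor\sqrt n\rfloor,\qquad m=\lfloor(M-1)\ln(1/\delta)\rfloor,\qquad\sigma=b.$$

Here $T(1-1/M)\le S\le T$ and $N(W+2)\le4NMT\le n$. Also $\sum_t\pi(0^t)\le-\ln\pi'(0^n)\le b$. The event in the lemma has probability at least $e^{-m/(M-1)}\ge\delta$.

Put $X=\alpha+\log T-\log b$, and note that $X\le\log(NT)\le M$. Since $S\ge T/2$, the excess on that event is at least

$$S(X-5)\ge T(X-5)-\frac TM(X-5)^+\ge T(X-6).$$

The $\alpha$-bit expansion of $k$ determines $N$ and $k$, while $n$ determines $M$. Hence $\mu_k$ is $(\alpha+c,f(n))$-simple. The last two steps at which $P$ gives the bit 1 probability $1/M$ also determine $N$ and $k$. Hence $H(\mu_k\mid P)\le c$. The final assertion follows from (H1). ∎

*Proof of Theorem 3.* Divide the first $hN$ steps into $N=2^\alpha$ blocks of length $h=\alpha-5$. For $\xi\in\mathbb B^N$, let $P_\xi$ produce zeros in the blocks $k$ with $\xi_k=0$, and fair coin tosses everywhere else. Draw $\xi$ uniformly, and then draw $x$ from $P_\xi$.

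Let $\nu$ be the system of conditional probabilities of $x$ under this mixture. If the current block so far consists of $u\ge0$ zeros, then $\nu$ forecasts $1/(2(2^u+1))$. In all other cases it forecasts $1/2$. Let $\mu_k$ forecast $1/2$ in block $k$ and follow $\nu$ elsewhere. Each $\mu_k$ is $(\alpha+c,f(n))$-simple.

Except with probability $(1-16/N)^N\le e^{-16}$, some block $k$ has $\xi_k=1$ and contains only zeros. For this $k$, with errors measured under $P_\xi$,

$$q_\nu-q_{\mu_k}=\sum_{u<h}\rho\Bigl(\frac12,\frac1{2(2^u+1)}\Bigr)\ge\sum_{u<h}\frac{u-1}2=\frac{\alpha^2}4-O(\alpha).$$

Next apply Lemma 2 to $P_\xi$, with $\pi$ as the rival and $\nu$ as the forecaster. Thus $r_t=\ln(\pi(x_t\mid x^t)/\nu(x_t\mid x^t))\le\alpha$. Take $\lambda=1/2$, $\tau=\alpha$, and $z=2$. Except with probability $e^{-2}$,

$$(q_\nu-q_\pi)\ln2\le2\sum_t\phi_{1/2}(r_t)+4(1+\alpha).$$

The variable $\exp\sum_t\phi_{1/2}(r_t)$ has mean 1 under the mixture. So $\sum_t\phi_{1/2}(r_t)\le2$ except with probability $e^{-2}$.

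The three exceptional probabilities sum to less than $1/2$. Hence for some $\xi$, with $P_\xi$-probability at least $1/2$, there is a $k$ with $q_\pi\ge q_{\mu_k}+\alpha^2/4-O(\alpha)$. Apply (H1) to this event. ∎

*Proof of Theorem 5.* If $\ell<16$, take $c\ge16$ and let both $P$ and $\mu$ forecast $1/2$ throughout. For $\ell\ge16$, put

$$N=2^{\ell-\lceil3\log\ell\rceil},\qquad M=\ell,\qquad m=\lfloor(\ell-2)\ln(1/\delta)\rfloor.$$

In the notation of Lemma 6,

$$T(1-2/\ell)\le S\le T,\qquad\varepsilon NW\le2T/\ell^2,\qquad N(W+2)\le T/\varepsilon\le n.$$

Since $T\le3\ln(1/\delta)$,

$$(1-1/M)^m(1-\varepsilon)^{NW}\ge\delta^{\,1-1/(\ell-1)}\,\delta^{\,12/\ell^2}\ge\delta.$$

Suppose first that $\sum_{t<NW}\pi(0^t)>4T\ell$. Let both $P$ and $\mu$ forecast $\varepsilon$ throughout, so that $q_\mu=0$. The first $NW$ bits are 0 with probability at least $\delta$. Since $\rho(u,v)\ge(\sqrt u-\sqrt v)^2\ge v/2-u$, on that event

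$$q_\pi\ge2T\ell-\varepsilon NW\ge T\ell.$$

Otherwise apply Lemma 6 with $\sigma=4T\ell$. The resulting $P$ is an $(n,\varepsilon)$-measure, and $\mu_k$ is $(\ell+c,f(n))$-simple. We have $\log(NS/\sigma)\ge\ell-4\log\ell-4$ and $T(1-3/\ell)\le S-\varepsilon\le T$. The excess is therefore at least $T(\ell-O(\log\ell))$. ∎
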